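# Lag Limits the Estimation of Free Energy Differences from Unescorted Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Virtual escorting shows that when an overdamped system ends in equilibrium, some functional of its unescorted trajectories gives the free energy difference $\Delta F$ with zero variance. We ask how much of this gain can be recovered from data. We consider linear switching with a bounded switching force and a uniform logarithmic Sobolev inequality. Estimators may use $N$ complete forward trajectories, with the potentials and all their derivatives at every visited point, but nowhere else. Two scales govern this class: a bound $\Omega$ on the dissipated work, and a bound $\Lambda\le\Omega$ on the lag behind equilibrium. For large $\Lambda$ we construct smooth, nonconvex systems on which every estimator errs by order $\Omega$ unless the total recorded time exceeds $e^{c\Lambda}$ relaxation times. Ending near equilibrium does not help, and no virtual field trained on these data reduces the worst-case dissipation by more than a constant factor. Conversely, given a short relaxation stage, an estimator that needs no training reaches any fixed fraction of $\Omega$ with $e^{O(\Lambda)}$ trajectories. The usual exponential work average can require $e^{c\Omega}$.

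---

*Introduction—*Estimates of a free energy difference based on the identity [1]

$$\langle e^{-W}\rangle=e^{-\Delta F}\tag{1}$$

typically need a number of trajectories that grows exponentially with dissipation [2,3]. Here $W$ is the work, and we set the temperature, the mobility and $k_B$ to one.

Lee and Jarzynski [4] recently showed that the variance reduction of escorted simulations [5] can be applied after the trajectories have been generated. They replace $W$ by a virtual work $W_\theta$, built from a model of the evolving density. If the model is exact and the system ends in equilibrium, then $W_\theta=\Delta F$ on every trajectory. Other ways to reanalyze fixed trajectories appear in Refs. [6,7]. Since the model must be learned from the data, it is natural to ask how many trajectories the best possible analysis needs.

Existing lower bounds do not answer this question. Those of Refs. [3,8,9] concern importance sampling, or estimators supplied with samples and density ratios. Carbone [10] obtains a variance floor for escorts when probability cannot cross between basins. Closest in spirit is Eldan's theorem [11] that polynomially many independent points do not determine the volume of a convex body. None of these treats an observer who follows a rapidly mixing system continuously from one equilibrium state to the other, and sees the landscape along the way.

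Here we determine the worst-case cost for such an observer, at fixed accuracy relative to the dissipation scale, up to a constant factor in the exponent. The exponent is the scale of the *lag* [12], the relative entropy between the evolving state and instantaneous equilibrium. Our main result is the lower bound. It adapts a device from graph algorithms: a random graph that is explored briefly looks like a tree, whatever its size [13,14]. We realize this device in a smooth potential that is driven through a single coordinate and mixes rapidly at every stage of the protocol.

*Background—*Let $V=U_B-U_A$, $U_\lambda=U_A+\lambda V$ and $\pi_\lambda\propto e^{-U_\lambda}$. The system evolves under

$$d\mathbf x_t=-\nabla U_{\lambda_t}(\mathbf x_t)\,dt+\sqrt2\,d\mathbf B_t,\qquad \mathbf x_0\sim\pi_A,\tag{2}$$

with $\lambda_t=\min(1,t/\tau_s)$ for $0\le t\le\tau$. Switching lasts until $\tau_s$ and is followed by relaxation. The case $\tau_s=0$ is pure relaxation. We write $\rho_t$ for the density of $\mathbf x_t$.

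Let $\mathcal C(\alpha,G)$ be the class of pairs of smooth potentials with bounded Hessians, in any dimension, such that

$$|\nabla V|\le G,\qquad \operatorname{Ent}_{\pi_\lambda}(\phi^2)\le\frac2\alpha\int|\nabla\phi|^2\,d\pi_\lambda\tag{3}$$

for all $\lambda\in[0,1]$ and all test functions $\phi$. Here $\operatorname{Ent}(f)=\int f\ln f-\int f\,\ln\int f$. The second condition, a logarithmic Sobolev inequality (LSI), guarantees relaxation on the time scale $1/\alpha$ at every fixed $\lambda$. With $\tau_*=\max(\tau_s,1/\alpha)$, define

$$\Lambda=\frac{G^2}{\alpha^3\tau_*^2},\qquad \Omega=\frac{G^2}{\alpha^2\tau_*}=\alpha\tau_*\,\Lambda .\tag{4}$$

In SI-A we check that, throughout the class,

$$\mathcal D_{\rm KL}[\rho_t\|\pi_{\lambda_t}]\le\Lambda/2,\qquad \langle W\rangle-\Delta F\le\Omega .\tag{5}$$

For a model density $\pi_\theta(\mathbf x,t)$, the virtual work of Ref. [4] is

$$W_\theta=U_B(\mathbf x_\tau)-U_A(\mathbf x_0)+\int_0^\tau\!dt\,\big[(\dot{\mathbf x}_t-\mathbf u_\theta)\circ\nabla\ln\pi_\theta-\nabla\cdot\mathbf u_\theta\big],\tag{6}$$

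where $\mathbf u_\theta=-\nabla U_{\lambda_t}-\nabla\ln\pi_\theta$. It satisfies Eq. (1) for each $\theta$, and [4]

$$\langle W_\theta\rangle-\Delta F=\mathcal D_{\rm KL}[\rho_\tau\|\pi_B]+\int_0^\tau\!dt\int\rho_t\,\Big|\nabla\ln\frac{\rho_t}{\pi_\theta}\Big|^2 .\tag{7}$$

In our class the first term is at most $(\Lambda/2)e^{-2\alpha(\tau-\tau_s)}$. After a short relaxation stage, therefore, every member has a nearly perfect estimator, namely the one with $\pi_\theta=\rho$.

*Limits of post-processing—*The *record* of a trajectory consists of the continuous path, together with the values of $U_A$, $U_B$ and all their derivatives at each of its points. An *estimator* is any function, possibly randomized, of $N$ independent records. Its computing time is unrestricted. Below, $c$ and $C$ denote positive absolute constants.

**Result 1.** *Suppose that $\Lambda\ge C$. There is a finite family $\mathcal F\subset\mathcal C(\alpha,G)$, depending only on $\alpha,G,\tau_s$, with the following property. If $\tau\ge\tau_*$ and*

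$$N\alpha\tau\le e^{c\Lambda},\tag{8}$$

*then for every estimator there is a member of $\mathcal F$ on which*

$$\Pr\big(|\Delta F^{\rm est}-\Delta F|\ge c\,\Omega\big)\ge0.45 .\tag{9}$$

*The members have a common dimension $d\le C\Omega$ and Hessians bounded by $\alpha\Omega^C$. They share the same $V$, which is linear in one coordinate.*

The error in Eq. (9) is proportional to the number of degrees of freedom. By Eq. (5), it is also of the largest order that the bias of the mean work can have. The same family limits the training of virtual fields.

**Result 2.** *Under the assumptions of Result 1, consider any rule that selects a functional $W_\theta$ from $N$ records. Suppose each possible $W_\theta$ can be computed from a record and satisfies Eq. (1) on $\mathcal F$. Then, on some member of $\mathcal F$,*

$$\langle W_\theta\rangle-\Delta F\ge c\,\Omega ,\tag{10}$$

*where the average is over the training records and one fresh trajectory.*

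This covers Eq. (6) with any architecture for $\pi_\theta$, including one that takes local energies and forces as inputs. Relaxation removes the first term of Eq. (7), but the second remains of order $\Omega$.

*Free energy estimation with virtual freezing—*We next show that the exponent in Eq. (8) has the right order. The idea is to reweight a short piece of each trajectory so that the protocol appears to pause while the system catches up.

Fix $m\ge1$, put $w=m/\alpha$, and suppose $\tau\ge\tau_s+w$. For $\lambda\in[0,1]$ and $t=\lambda\tau_s$, define

$$R_\lambda=\exp\Big[\int_t^{t+w}\mathbf c_s\cdot d\mathbf B_s-\frac12\int_t^{t+w}|\mathbf c_s|^2ds\Big],\qquad \mathbf c_s=\frac{\lambda_s-\lambda}{\sqrt2}\,\nabla V(\mathbf x_s).\tag{11}$$

The noise $d\mathbf B$ is recovered from the record through Eq. (2). Let $\Delta F^{\rm fr}$ be the arithmetic mean, over the $N$ trajectories, of

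$$W+\int_0^1d\lambda\;R_\lambda\big[V(\mathbf x_{\lambda\tau_s+w})-V(\mathbf x_{\lambda\tau_s})\big].\tag{12}$$

**Result 3.** *For every member of $\mathcal C(\alpha,G)$,*

$$\big\langle|\Delta F^{\rm fr}-\Delta F|\big\rangle\le\Omega e^{-m}+7\Big(\Omega+\frac G{\sqrt\alpha}\Big)\Big(\frac{e^{m^3\Lambda/2}}N\Big)^{1/4}.\tag{13}$$

The derivation in SI-B combines three familiar tools: Girsanov reweighting [15], weights restricted to a mixing window [16], and the truncation argument of Ref. [3].

Let $N_\varepsilon$ be the least number of records for which some estimator has error at most $\varepsilon\Omega$, with probability at least $2/3$, throughout the class. Suppose that $\varepsilon<c$, $\Lambda\ge C$, $\alpha(\tau-\tau_s)\ge\ln(6/\varepsilon)$ and $\alpha\tau\le e^{c\Lambda}$. Results 1 and 3, with $m=\ln(6/\varepsilon)$, give

$$c\,\Lambda\le\ln N_\varepsilon\le C\,\Lambda\ln^3(6/\varepsilon).\tag{14}$$

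*Harmonic model—*To compare Eq. (14) with the usual exponential average, take $U_\lambda=\alpha z^2/2-\lambda Gz$. Then $W-\Delta F$ is Gaussian, with mean $W_d$ and variance $2W_d$ [17], where

$$W_d=\frac{G^2}{\alpha}\,\frac{\alpha\tau_s-1+e^{-\alpha\tau_s}}{(\alpha\tau_s)^2}\ge\frac\Omega e .\tag{15}$$

The estimate obtained from Eq. (1) is no smaller than the least sampled work. Its error thus exceeds $W_d/2$ with probability at least $1-Ne^{-W_d/16}$. At fixed $\varepsilon$, the best post-processing therefore replaces an exponent of order at least $\Omega$ by one of order $\Omega/(\alpha\tau_*)$.

*Maze model—*The systems behind Results 1 and 2 consist of a coordinate $z$, dragged by a harmonic trap, and $n$ particles $\mathbf x_i\in\mathbb R^k$:

$$U_\lambda=\frac\kappa2z^2-\lambda\kappa\ell z+\sum_{i=1}^n\Psi_{g_i(z)}(\mathbf x_i).\tag{16}$$

Here $n$ is of order $\alpha\tau_*$ and $k$ is of order $\Lambda$. The potential $\Psi_g$ confines a particle to narrow channels that follow the edges of a random graph. The vertices lie in levels $0,\dots,H$, each twice as large as the one before, and all have the same degree.

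When $g=1$, an energy that increases with the level keeps the particle near the bottom. When $g=0$ this energy is absent, and entropy drives the particle to the top. As $z$ advances, the gates $g_i(z)$ fall from one to zero in succession. We compare mazes of heights $H=L$ and $H=2L$, with $L$ of order $\Lambda$. Their values of $\Delta F$ differ by about $nL\ln2$, which is of order $\Omega$.

In equilibrium, a particle would reach the top while its gate was still partly closed, and its energy would reveal $H$. In the driven process it lags, and is still below level $L/2$ when the gate has fully opened. From then on all junctions look alike. The particle goes on to equilibrate, but neither its arrival at the top nor the size of the maze leaves a trace in the record.

SI-C gives the construction, SI-D verifies the LSI, and SI-E computes $\Delta F$. In SI-F and SI-G we show that the two ensembles of records are exponentially close in total variation.

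*Discussion—*For a system of size $S$, with $G^2=S$, $\alpha=1$ and $\tau_s\ge1$, we have $\Omega=S/\tau_s$ and $\Lambda=S/\tau_s^2$. Suppose we want $\Delta F$ to within $k_BT$, throughout the class, from a total recorded time polynomial in $S$. Equation (1) then needs $\tau_s\gtrsim S/\ln S$. Virtual freezing succeeds once $\tau_s\ge\sqrt S\ln S$. No estimator succeeds if $\tau_s\ll\sqrt{S/\ln S}$. The switching time can thus be shortened to about its square root, and no further.

The maze model is easy for someone who can change the dynamics. By Eqs. (1) and (5), one trajectory with switching time $G^2/\alpha^2$ gives $\langle|W-\Delta F|\rangle\le3$; see Ref. [18] for more general guarantees of this kind. When $\alpha\tau_*$ is polynomial in $\Lambda$, this single run is exponentially shorter than the data allowed by Eq. (8).

These are worst-case statements, and they are consistent with the large gains found in Ref. [4] when $\rho$ is simple enough to learn. The lower bound does not cover reverse trajectories, or evaluations of the potential away from the recorded paths. Two questions remain open: whether a comparable bound holds for convex potentials, and whether the factor $\ln^3(6/\varepsilon)$ in Eq. (14) can be removed.

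---

## SI-A. Bounds on lag and dissipation

Say that $\pi$ has LSI constant $c_{\rm LS}$ if $\operatorname{Ent}_\pi(\phi^2)\le c_{\rm LS}\int|\nabla\phi|^2d\pi$. We write $\pi(\psi)=\int\psi\,d\pi$, and use the following standard facts [19,20].

1. The LSI implies $\operatorname{Var}_\pi\phi\le(c_{\rm LS}/2)\,\pi(|\nabla\phi|^2)$. If $\psi$ is $b$-Lipschitz, then $\ln\pi(e^{\psi-\pi(\psi)})\le c_{\rm LS}b^2/4$ and $|\rho(\psi)-\pi(\psi)|\le b\sqrt{c_{\rm LS}\mathcal D_{\rm KL}[\rho\|\pi]}$.
2. On $\mathbb R^d$, the squared 2-Wasserstein distance from $\rho$ to $\pi$ is at most $c_{\rm LS}\mathcal D_{\rm KL}[\rho\|\pi]$. Under Langevin dynamics this relative entropy decays at least as fast as $e^{-4t/c_{\rm LS}}$.
3. A product measure has the largest LSI constant of its factors. Multiplying a density by $e^\psi$ multiplies the constant by at most $e^{\sup\psi-\inf\psi}$. A $\kappa$-strongly convex potential on a convex set has constant $2/\kappa$.
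4. For any constant $b$, $\operatorname{Ent}((\phi+b)^2)\le\operatorname{Ent}(\phi^2)+2\pi(\phi^2)$. Consequently $\operatorname{Ent}(\phi^2)\le3\sup|\phi-b|^2$, and on a finite set $\operatorname{Ent}(\phi^2)\le(2+\ln\pi_{\min}^{-1})\operatorname{Var}\phi$.

Let $\mathcal D_t=\mathcal D_{\rm KL}[\rho_t\|\pi_{\lambda_t}]$. During switching, the Fokker–Planck equation, the LSI and fact 1 give

$$\dot{\mathcal D}_t\le-2\alpha\mathcal D_t+\frac{\rho_t(V)-\pi_{\lambda_t}(V)}{\tau_s}\le-2\alpha\mathcal D_t+\frac G{\tau_s}\sqrt{\frac{2\mathcal D_t}\alpha}.$$

Since $\mathcal D_0=0$, we obtain $\sqrt{2\mathcal D_t}\le G\alpha^{-1/2}\min(1,1/\alpha\tau_s)=\sqrt\Lambda$. During relaxation $\mathcal D_t$ decreases. For $\tau_s=0$, the LSI gives directly $\mathcal D_{\rm KL}[\pi_A\|\pi_\lambda]\le G^2/2\alpha=\Lambda/2$.

It follows that $|\rho_{\lambda\tau_s}(V)-\pi_\lambda(V)|\le G\sqrt{\Lambda/\alpha}=\Omega$. Together with

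$$W=\int_0^1V(\mathbf x_{\lambda\tau_s})\,d\lambda,\qquad\Delta F=\int_0^1\pi_\lambda(V)\,d\lambda,\tag{A1}$$

this proves Eq. (5).

We also need a crude bound for rare events. Put $J=G^2\tau_*=\Lambda(\alpha\tau_*)^3$, so that $\Lambda\le J\le\Omega^3$, and let $\omega_t=\rho_t/\pi_B$. Fact 1 and Jensen's inequality give $\pi_B(\omega_0^2)\le e^{2G^2/\alpha}$. Moreover,

$$\frac d{dt}\pi_B(\omega^2)=-2\pi_B(|\nabla\omega|^2)+2(1-\lambda_t)\,\pi_B(\omega\nabla V\cdot\nabla\omega)\le\frac{(1-\lambda_t)^2G^2}2\,\pi_B(\omega^2).$$

Hence $\pi_B(\omega_t^2)\le e^{3J}$. By the Cauchy–Schwarz inequality, for every set $E$ and every $t$,

$$\rho_t(E)\le e^{3J/2}\,\pi_B(E)^{1/2}.\tag{A2}$$

## SI-B. Derivation of Result 3

Fix $\lambda$ and $t=\lambda\tau_s$. Let $Q$ be the path measure reweighted by $R=R_\lambda$. Since $\mathbf c_s$ is bounded, Girsanov's theorem applies. Under $Q$, the point $\mathbf x_t$ still has density $\rho_t$, and the drift on $[t,t+w]$ is $-\nabla U_\lambda$.

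By fact 2, the law of $\mathbf x_{t+w}$ under $Q$ has relative entropy at most $e^{-2m}\Lambda/2$ with respect to $\pi_\lambda$. With $Y=V(\mathbf x_{t+w})-V(\mathbf x_t)$, fact 1 gives

$$\big|\langle V(\mathbf x_t)+RY\rangle-\pi_\lambda(V)\big|\le\Omega e^{-m}.\tag{B1}$$

Set $s=\Omega+G/\sqrt\alpha$. If $\mathcal D_{\rm KL}[\rho\|\pi_\lambda]\le\Lambda/2$, then an optimal coupling and facts 1 and 2 show that $\|V-\pi_\lambda(V)\|_{L^2(\rho)}\le s$. Thus $V(\mathbf x_t)$ has standard deviation at most $s$, and $\|Y\|_{L^2(Q)}\le2s$. Also,

$$\langle R^2\rangle\le\exp\Big[\frac{G^2}2\int_0^w\min(1,t'/\tau_s)^2\,dt'\Big]\le e^{m^3\Lambda/2}.$$

Split $RY$ according to whether $R\le b$. The first part has second moment at most $4s^2b$. The second has absolute mean at most $2s\,Q(R>b)^{1/2}\le2s(\langle R^2\rangle/b)^{1/2}$. The sample average of $RY$ therefore has mean absolute error at most

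$$2s\Big[\sqrt{b/N}+2\sqrt{\langle R^2\rangle/b}\Big]=6s\big(\langle R^2\rangle/N\big)^{1/4},\qquad b=\sqrt{N\langle R^2\rangle}.$$

The sample average of $V(\mathbf x_t)$ adds at most $s/\sqrt N$. Adding Eq. (B1) and integrating over $\lambda$ with Eq. (A1) gives Eq. (13).

## SI-C. Construction of the maze model

The construction uses a large integer $L\le\Lambda$, to be fixed in SI-E. It also uses three large absolute constants $K$, $v$ and $C_\sigma$, chosen in that order.

**The graph.** Let $H\in\{L,2L\}$. For $0\le j\le H$, level $\mathcal A_j$ has $2^{L+j}$ vertices. The edges come from the following independent, uniformly random bijections, each of which joins every argument to its image:

- sixteen permutations of each $\mathcal A_j$;
- a bijection $\mathcal A_j\times\{1,2,3,4\}\to\mathcal A_{j+1}\times\{1,2\}$ for each $j<H$;
- one more permutation of $\mathcal A_0$, and two more of $\mathcal A_H$.

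Loops and parallel edges are kept. Every vertex then has 38 half-edges.

Call the graph *expanding* if, in each level, every set $E$ of at most half the vertices has at least $|E|/2$ edges to the rest of that level. We estimate the probability of this by the usual union bound [21]. In a level of size $\mathsf m$, failure for $|E|=s$ requires that $E$ and its sixteen images lie in one set of size $\lfloor3s/2\rfloor$. With $p=3s/2\mathsf m\le3/4$, the probability that this happens for some such $E$ is at most

$$\binom{\mathsf m}s\binom{\mathsf m}{\lfloor3s/2\rfloor}p^{16s}\le(19\,p^{13.5})^s\le p\,(0.6)^s .$$

The sum over $s$ is below $6/\mathsf m$. The graph is therefore expanding except with probability $12\cdot2^{-L}$.

Regard each edge as a unit interval, and call the resulting space $\mathbb G$. Fix a smooth nondecreasing function $\beta$, equal to 0 on $(-\infty,1/3]$ and to 1 on $[2/3,\infty)$. Define the level function $q$ to be $j$ on edges within $\mathcal A_j$, and $j+\beta(s)$ at position $s$ on an edge from $\mathcal A_j$ to $\mathcal A_{j+1}$. For $g\in[0,1]$, put

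$$h=8q^2/L,\qquad\nu_g(dy)=e^{-gh(y)}dy,\qquad f(g)=-\ln\nu_g(\mathbb G).\tag{C1}$$

Then $0\le h\le32L$ and $|h'|\le C$. We have $\nu_1(\mathbb G)\ge2^L$, and $2^je^{-8j^2/L}\le e^{-j}$ for $j\ge L/4-2$. Hence

$$\nu_1(q\ge L/4-1)\le Ce^{-L/4}\,\nu_1(\mathbb G).\tag{C2}$$

**The trap and the gates.** Set $\kappa=K/L$ and $\ell=e^3v(\tau_s+1/\kappa)$. Let $\bar z_t$ solve $\dot{\bar z}=-\kappa(\bar z-\ell\lambda_t)$ with $\bar z_0=0$. This function increases and stays below $\ell$. We claim that

$$\dot{\bar z}_t\ge v\qquad\text{for }1/\kappa\le t\le\tau_s+2/\kappa .\tag{C3}$$

Indeed, $\dot{\bar z}_t=(\kappa\ell/\tau_s)\int_0^{\min(t,\tau_s)}e^{-\kappa(t-s)}ds$. The integrand is at least $e^{-3}$ on an interval of length $\min(\tau_s,1/\kappa)$, which gives Eq. (C3). The case $\tau_s=0$ follows by taking a limit.

Define

$$n=\Big\lfloor\frac{v(\tau_s+1/\kappa)}L\Big\rfloor-2,\qquad z_i=\bar z_{1/\kappa}+iL,\qquad g_i(z)=1-\beta\Big(\frac{z-z_i}L\Big),$$

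for $1\le i\le n$. We take $v\ge6K$, so that $n$ is comparable to $1+\kappa\tau_s$. At any $z$, at most one gate has a nonzero derivative.

Define times $t_i$ and $t_i'$ by $\bar z_{t_i}=z_i-L$ and $\bar z_{t_i'}=z_i+2L$. By Eq. (C3) and the choice of $n$, they lie in the interval appearing in Eq. (C3), and

$$t_i'-t_i\le3L/v .\tag{C4}$$

**The channels.** For a suitable $k\le CL$, fix $2^{3L+1}$ unit vectors in $\mathbb R^k$ whose pairwise inner products are at most $0.01$ in absolute value. Normalized random sign vectors provide such a set, by Hoeffding's inequality. The same set is used for both values of $H$.

Assign these vectors to the vertices by a uniformly random injection. Extend the assignment affinely along the edges, to a map $\iota:\mathbb G\to\mathbb R^k$ with image $\Gamma$.

Let $r=10^{-3}$ and $\sigma^{-2}=C_\sigma J$, and let $\gamma_\sigma$ be the centered Gaussian density with covariance $\sigma^2I$. Choose two smooth cutoffs with values in $[0,1]$. The first, $\chi$, equals 1 on $[0,4r]$ and 0 beyond $5r$. The second, $\vartheta$, is a mollified indicator that equals 1 within distance $r$ of $\Gamma$ and 0 beyond distance $2r$. Define

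$$M_g(\mathbf x)=\int\gamma_\sigma(\mathbf x-\iota y)\,\nu_g(dy),\qquad \tilde M_g(\mathbf x)=\int\gamma_\sigma(\mathbf x-\iota y)\,\chi(|\mathbf x-\iota y|)\,\nu_g(dy),$$

$$\Psi_g=-\ln M_g+\vartheta\ln(M_g/\tilde M_g).\tag{C5}$$

This completes the definition of Eq. (16). We call the set of points at distance less than $r$ from $\Gamma$ the *tube*. There $\Psi_g=-\ln\tilde M_g$, which depends only on the edges within distance $5r$.

The second term of Eq. (C5) is tiny. Within distance $2r$ of $\Gamma$, and writing $\gamma_\sigma$ as a function of the radius, we have $M_g-\tilde M_g\le\nu_0(\mathbb G)\gamma_\sigma(4r)$ and $\tilde M_g\ge(r/2)e^{-32L}\gamma_\sigma(3r)$. The choices made in SI-E give $L\le J$ and $n\le CJ$. For large $C_\sigma$ it follows that

$$0\le\Psi_g+\ln M_g\le e^{CL-7r^2/2\sigma^2}\le e^{-J}/n .\tag{C6}$$

The second derivatives of $\ln M_g$ in $(\mathbf x,g)$ are covariances of $\iota y/\sigma^2$ and $h$, apart from a term $-I/\sigma^2$. Where $\vartheta\ne0$, the point $\mathbf x$ is bounded and $\tilde M_g\ge M_g/2$, so the first two derivatives of $\ln\tilde M_g$ and $\ln M_g$ are polynomially bounded in $L$ and $1/\sigma$. Those of $\vartheta$ are polynomially bounded in $k$. The Hessian of Eq. (16) is therefore at most $J^C$.

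**Geometry of the tube.** The Gram matrix of any four of the unit vectors has eigenvalues at least $0.97$. A point at position $s\in[0.01,0.99]$ on a nondegenerate segment of $\Gamma$ is thus at distance at least $0.0098>6r$ from every different segment. Call the $r$-neighborhood of this part of a segment a *corridor*. The corridors are disjoint, and the rest of the tube lies within $0.02$ of the vertices.

In a corridor, only edges with the same two endpoints contribute to $\tilde M_g$, and the cutoff does not reach those endpoints. By translation invariance along the segment, the axial derivative of $\Psi_g$ is a weighted average of $gh'$, divided by the length of the segment. The axial coordinate of a particle therefore has bounded drift, uniformly in $g$ and $\sigma$.

Extend $q$ to the tube by orthogonal projection in the corridors, and by the level of the nearby vertex elsewhere. The extension is smooth, because $\beta$ is constant near the ends of each edge. By Itô's formula, while particle $i$ is in the tube,

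$$q(\mathbf x_i(t))\ \text{ has drift and quadratic variation rate bounded by }C.\tag{C7}$$

## SI-D. Logarithmic Sobolev inequality for the maze model

We show that, for an expanding graph, every $\pi_\lambda$ has LSI constant at most $C_1L$, with $C_1$ absolute.

**The levels.** Let $p_j\propto2^je^{-8gj^2/L}$ for $0\le j\le H$. Consecutive weights are comparable. We claim that every sequence $a_j$ satisfies

$$\operatorname{Ent}_p(a^2)\le CL\sum_{j<H}p_j(a_{j+1}-a_j)^2 .\tag{D1}$$

Suppose first that $g\ge0.01$. By fact 3, the density proportional to $2^se^{-8gs^2/L}$ on $[0,H+1/2]$ has LSI constant $CL$. Apply this to the function that equals $a_j$ on $[j,j+1/2]$ and is linear in between. The density varies by a bounded factor on unit intervals. Also,

$$\operatorname{Ent}(a^2)=\inf_{b>0}\int\big[a^2\ln(a^2/b)-a^2+b\big],$$

with a nonnegative integrand. These two observations give Eq. (D1).

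If $g<0.01$, then $1.4\le p_{j+1}/p_j\le2$. Hence

$$\sqrt{p_j}\,|a_j-a_H|\le\sum_{i=j}^{H-1}1.4^{-(i-j)/2}\sqrt{p_i}\,|a_{i+1}-a_i| .$$

Young's convolution inequality bounds $\operatorname{Var}_pa$ by a constant times the sum in Eq. (D1). Since $p_{\min}\ge2^{-H-1}$, fact 4 proves the claim.

**The graph.** Divide $\mathbb G$ into stars, each formed by the 38 half-edges at one vertex. By fact 3, we may replace $h$ on each star by its value at the center. For a function $\phi$, let $F(a)$ be its root mean square on the star of $a$, and let $e(a)$ be the mean of $\phi'^2$ there.

On this star, $\sup|\phi-\phi(a)|^2\le Ce(a)$. By fact 4, the entropy of $\phi^2$ within the star is at most $Ce(a)$. For adjacent vertices we also have

$$|F(a)-F(b)|^2\le C\,[e(a)+e(b)].\tag{D2}$$

Let $e_j$ be the mean of $e$ over $\mathcal A_j$. Cheeger's inequality [21] states that a regular graph of bounded degree, with edge expansion bounded below, has spectral gap bounded below. With Eq. (D2), it gives $\operatorname{Var}_{\mathcal A_j}F\le Ce_j$. Since $\ln|\mathcal A_j|\le3L$, fact 4 gives $\operatorname{Ent}_{\mathcal A_j}(F^2)\le CLe_j$.

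Let $a_j$ be the root mean square of $F$ on $\mathcal A_j$. A uniformly chosen edge between two levels has uniformly distributed endpoints. Minkowski's inequality and Eq. (D2) thus give $(a_{j+1}-a_j)^2\le C(e_j+e_{j+1})$.

The total entropy is the sum of the mean entropy within stars, the mean entropy within levels, and $\operatorname{Ent}_p(a^2)$. Using Eq. (D1) for the last term, we conclude that the normalized measure $\nu_g$ has LSI constant $CL$, for every $g$.

**The coupled system.** Consider the probability measure on $\mathbb R\times\mathbb G^n$ given by

$$P_\lambda\propto e^{-\kappa(z-\lambda\ell)^2/2}\,dz\prod_i\nu_{g_i(z)}(dy_i).\tag{D3}$$

We use the two-scale argument of Ref. [22]. The marginal of $z$ has potential $\kappa(z-\lambda\ell)^2/2+\Phi(z)$, where $\Phi=\sum_if(g_i(z))$. We have $|f'|\le32L$, and $|f''|=\operatorname{Var}h\le CL$ by fact 1. Since $|g_i'|\le C/L$, $|g_i''|\le C/L^2$, and only one gate varies at a time,

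$$|\Phi''|\le C/L\le\kappa/2\tag{D4}$$

for large $K$. The marginal therefore has LSI constant $CL$. So does the conditional law given $z$, which is a product. Denote its expectation by $\mathsf E_z$.

For a test function $\phi$, put $\bar\phi=(\mathsf E_z\phi^2)^{1/2}$. Differentiation gives

$$2\bar\phi\bar\phi'=2\mathsf E_z(\phi\,\partial_z\phi)-\operatorname{Cov}_z(\phi^2,\psi),\qquad\psi=\sum_ig_i'(z)h(y_i).$$

The function $\psi$ is $(C/L)$-Lipschitz in $y$. Fact 1, followed by the conditional LSI, yields

$$|\operatorname{Cov}_z(\phi^2,\psi)|\le\frac CL\,\bar\phi\sqrt{L\operatorname{Ent}_z(\phi^2)}\le C\bar\phi\,(\mathsf E_z|\nabla_y\phi|^2)^{1/2}.$$

Thus $\bar\phi'^2\le C\,\mathsf E_z|\nabla\phi|^2$. Now $\operatorname{Ent}(\phi^2)$ is the sum of $\operatorname{Ent}(\bar\phi^2)$ and the mean of $\operatorname{Ent}_z(\phi^2)$. Hence $P_\lambda$ has LSI constant $CL$, independently of $n$.

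Finally, let $\mathbf x_i=\iota y_i+\sigma\boldsymbol\xi_i$, with independent standard Gaussian vectors $\boldsymbol\xi_i$. The map from $(z,y,\boldsymbol\xi)$ to $(z,\mathbf x)$ is 2-Lipschitz, so the law of $(z,\mathbf x)$ has LSI constant $CL$. Its density is proportional to $e^{-\kappa(z-\lambda\ell)^2/2}\prod_iM_{g_i(z)}(\mathbf x_i)$. By Eq. (C6) and fact 3, $\pi_\lambda$ has LSI constant at most $C_1L$.

## SI-E. Parameters and free energies

Rescaling lengths by any factor, and times by its square, leaves $\Lambda$, $\Omega$, $J$, $\alpha\tau_s$ and $\alpha\tau$ unchanged. Once $L$ is chosen, we may therefore work in units in which $\alpha=2/(C_1L)$.

In these units $\kappa$ is a constant multiple of $\alpha$. Hence

$$|\nabla V|=\kappa\ell=e^3v(1+\kappa\tau_s)\le C_2\,\alpha\tau_* ,$$

whereas $G=\sqrt{\alpha\Lambda}\,\alpha\tau_*$. The choice

$$L=\big\lfloor2\Lambda/(C_1C_2^2)\big\rfloor$$

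ensures that $|\nabla V|\le G$.

Let $\mathcal F_H$ be the set of systems built from expanding graphs of height $H$, and let $\mathcal F=\mathcal F_L\cup\mathcal F_{2L}$. We have shown that $\mathcal F\subset\mathcal C(\alpha,G)$. Since $n$ is comparable to $\alpha\tau_*$, both $nL$ and the dimension $1+nk$ are comparable to $\Omega$. The Hessian bound of SI-C becomes $\alpha\Omega^C$.

All gates equal 1 near $z=0$, and all equal 0 near $z=\ell$. Thus $\Phi'$ vanishes at both points, and Eq. (D4) bounds the integrals over $z$ above and below by Gaussian integrals. Together with Eq. (C6), this gives

$$\Delta F=-\kappa\ell^2/2+n\,[f(0)-f(1)]+O(1).$$

The number of edges is $e^{-f(0)}=19\cdot2^L(2^{H+1}-1)$, which grows by a factor of at least $2^L$ when $H$ doubles. By Eq. (C2), $f(1)$ changes by at most $Ce^{-L/4}$. Therefore

$$\min_{\mathcal F_L}\Delta F-\max_{\mathcal F_{2L}}\Delta F\ge nL/2\ge c\,\Omega .\tag{E1}$$

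## SI-F. Behavior of a typical trajectory

Fix a member of $\mathcal F$. We show that, except with probability $Cn(1+\tau)e^{-cL}$, a trajectory satisfies the following conditions up to time $\tau$:

- **(T1)** every particle stays at distance less than $r/2$ from $\Gamma$;
- **(T2)** $|z_t-\bar z_t|\le L$;
- **(T3)** $q(\mathbf x_i(t))\le L/2$ for each $i$ and all $t\le t_i'$.

For (T2) and (T3), we bound the probability of failure while the preceding conditions still hold.

**Condition (T1).** Let $E$ be the set of configurations in which $\mathbf x_i$ is farther than $r/4$ from $\Gamma$. The representation at the end of SI-D gives

$$\pi_B(E)\le e\Pr(\sigma|\boldsymbol\xi|>r/4)\le e\,2^{k/2}e^{-r^2/64\sigma^2}.$$

For large $C_\sigma$, Eq. (A2) then gives $\rho_t(E)\le e^{-2J}$ at all times.

Take a mollified indicator $\zeta(\mathbf x_i)\ge0$ that vanishes within distance $r/4$ of $\Gamma$ and equals 1 at distance $r/2$ or more. The generator of Eq. (2), applied to $\zeta$, is bounded in absolute value by $J^C\mathbf 1_E$. Dynkin's formula bounds the probability that particle $i$ violates (T1) by $(1+\tau J^C)e^{-2J}$.

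**Condition (T2).** In the tube, $\partial_g\Psi_g$ is an average of $h$, so it lies in $[0,32L]$. The force that the particles exert on $z$ is therefore bounded by an absolute constant $C_0$.

The deviation $z_t-\bar z_t$ is a sum of three terms. The response to this force is at most $C_0/\kappa$, which is below $L/3$ for large $K$. The second term is $z_0e^{-\kappa t}$. By Eqs. (D4) and (C6), $|z_0|\le L/3$ except with probability $Ce^{-cL}$. The third is an Ornstein–Uhlenbeck process with rate $\kappa$ and variance at most $L/K$. Its maximum modulus exceeds $L/3$ with probability at most $C(1+\kappa\tau)e^{-cL}$.

Under (T2), the function $g_i$ is identically 1 near $z_t$ for $t\le t_i$, and identically 0 near $z_t$ for $t\ge t_i'$.

**Condition (T3).** Given $|z_0|\le L$, particle $i$ starts with density proportional to $e^{-\Psi_1}$. Until $t_i$, and while (T2) holds, it coincides with the stationary diffusion in $\Psi_1$ driven by the same noise. At each integer time up to $t_i$, Eqs. (C2) and (C6) bound by $Ce^{-L/4}$ the probability that this diffusion is in the tube with $q\ge L/4$.

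Starting from any such time, consider an interval of length $1+3L/v$. By Eq. (C7), the drift raises $q$ by at most $L/8$ over this interval, if $v$ is large. By the exponential martingale inequality, the noise raises it by more than $L/8$ with probability at most $e^{-cL}$. These intervals cover $[0,t_i']$, by Eq. (C4). A union bound completes the estimate.

**The number of junctions visited.** Say that a particle *arrives* at a vertex when it comes within $0.1$ of it, having last been that close to a different vertex or to none. Between two arrivals, a particle in the tube must reach the midpoint of a corridor and then leave its middle third.

The axial drift is bounded. Conditionally on the past, this passage thus has probability at least $1/2$ of lasting a time $c$ or of being interrupted by a failure of (T1). The expected number of arrivals of all $n$ particles, before time $\tau$ and before any failure, is at most $Cn(1+\tau)$.

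## SI-G. Derivation of Results 1 and 2

Let $\mathbb P_H$ be the law of $N$ records when the graph and its embedding are drawn as in SI-C, conditioned on expansion. All $N$ trajectories use the same system. We show that Eq. (8) implies

$$\|\mathbb P_L-\mathbb P_{2L}\|_{\rm TV}\le e^{-c\Lambda}.\tag{G1}$$

Removing the conditioning costs $O(2^{-L})$. We may therefore reveal the random bijections and vertex positions only when a trajectory needs them.

**Initial conditions.** By Eqs. (C2), (C6) and (D4), the following procedure samples $\pi_A$ up to total variation $Cne^{-cL}$. Draw $z_0$ from a centered Gaussian of variance $1/\kappa$. Independently draw each $y_i$ from $\nu_1$, restricted to edges whose endpoints have level at most $L/2$, and normalized. Then set $\mathbf x_i=\iota y_i+\sigma\boldsymbol\xi_i$. Within the same error, we may assume $\sigma|\boldsymbol\xi_i|<r/2$.

An edge is specified by naming one of the bijections and one of its arguments. This choice, and the position along the edge, are independent of the bijections. They have the same law for both values of $H$.

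**Exploration.** To *open* a vertex is to reveal its 38 half-edges, the vertices to which they lead, and the positions of those vertices. Open both endpoints of each initial edge. Afterwards, open a vertex whenever a particle arrives at it.

By the geometry of the tube, the revealed edges determine $\Psi_g$ in a neighborhood of each particle, as long as (T1) holds. They thus suffice to integrate Eq. (2) and to produce the record.

Say that a *collision* occurs if an initial vertex, or the far end of a newly revealed edge, has been revealed before. Stop the simulation at the first collision, at the first failure of (T1)–(T3), or when $Q=2^{L/4}$ vertices have been revealed.

Each new endpoint is drawn uniformly from the unused elements on one side of a bijection of size at least $2^L$. A vertex accounts for at most four of these elements. Initial vertices are uniform within their levels. The probability of stopping at a collision is therefore at most $CQ^2\,2^{-L}=C\,2^{-L/2}$.

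**Comparison with a tree.** Consider a second simulation, in which each particle of each trajectory explores its own infinite 38-regular tree. Each new vertex receives a uniformly chosen unused unit vector. Levels are assigned by the rules of SI-C, with no top level. Initial conditions, noise and stopping rules are as above. This simulation does not depend on $H$.

For either value of $H$, couple it to the first simulation step by step. In the absence of a collision, opening a vertex produces the same number of new vertices in both, and their positions have the same conditional law. We give them the same positions and use the same noise.

It remains to check that the levels do not separate the two records. Before $t_i'$, condition (T3) ensures that every vertex opened by particle $i$ has level at most $L/2$. The rules for such vertices and their neighbors do not involve $H$, so the levels can be coupled to agree. After $t_i'$, condition (T2) ensures that $g_i$ vanishes near $z_t$. The levels then enter neither the potential of particle $i$ nor any of its derivatives.

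The two simulations therefore produce identical records, unless the first is stopped. By SI-F, with Markov's inequality for the number of revealed vertices, the total probability of disagreement is at most

$$CNn(1+\tau)\big(e^{-cL}+2^{-L/4}\big)+C\,2^{-L/2}.$$

In our units $Nn(1+\tau)\le CL(N\alpha\tau)^2$, and $L\ge c\Lambda$. Taking the constant in Eq. (8) small enough proves Eq. (G1). We also take it small enough that Eq. (G1) holds for $N+1$ records.

**Result 1.** By Eq. (E1), an estimate with error below $nL/4$ identifies $H$. By Eq. (G1), the two error probabilities of any test for $H$ sum to at least $1-e^{-c\Lambda}\ge0.9$. One of them is at least $0.45$. It is an average over $\mathcal F_H$, so Eq. (9) holds for some member.

**Result 2.** Select $\theta$ from the first $N$ records, and evaluate $W_\theta$ on one more. Equation (1) and Markov's inequality give, on every member of $\mathcal F$,

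$$\Pr(W_\theta\le\Delta F-s)\le e^{-s}\qquad(s\ge0).\tag{G2}$$

The event $W_\theta>\min_{\mathcal F_L}\Delta F-1$ thus has probability at least $1-1/e$ under $\mathbb P_L$. By Eq. (G1), it has probability at least $1/2$ under $\mathbb P_{2L}$. For members of $\mathcal F_{2L}$, Eq. (E1) shows that $W_\theta-\Delta F\ge nL/2-1$ on this event. By Eq. (G2), the negative part of $W_\theta-\Delta F$ has mean at most one.

Averaged over $\mathcal F_{2L}$, the dissipated virtual work is therefore at least $nL/4-2\ge c\,\Omega$. Some member attains at least this average, which proves Eq. (10).
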